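# SPARSE RECOVERY AND NON-STATIONARY BLIND DEMODULATION WITH AN UNKNOWN SUBSPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In non-stationary blind demodulation, each of $J$ active atoms of an $N\times M$ dictionary is multiplied by its own unknown waveform from a $K$-dimensional subspace. Existing guarantees take this subspace as given. We show that an incoherent subspace can be learned exactly, together with all signals and waveforms, from $L$ noiseless snapshots whose supports are unknown and changing. The following bounds hold up to polylogarithmic factors. For an overcomplete Gaussian dictionary, random supports and isotropic random coefficients, a polynomial-time procedure succeeds when $N\gtrsim JK$ and $L\gtrsim K^2M/N$. Each snapshot therefore needs no more samples than it does when the subspace is known. If also $N\gtrsim J^2$, then $L\gtrsim K$ suffices. No method works when $N<JK$ or $L<K$. A sparse Gaussian dictionary attains both limits for every $J\ge2$, for deterministic incoherent signals whose supports overlap little and whose waveforms have no zeros.

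**Index Terms**— Blind demodulation, subspace learning, self-calibration, sparse recovery, nuclear norm minimization

## 1. INTRODUCTION

### 1.1. Motivation

Direction-dependent array gains and spatially varying point spread functions modulate each atom of a signal differently. Xie, Wakin and Tang [1, 2] model this as $y=\sum_j c_jD_ja_j\in\mathbb C^N$. Here $a_j$ is the $j$-th column of a known dictionary $A\in\mathbb R^{N\times M}$, only $J$ coefficients $c_j$ are nonzero, and $D_j=\mathrm{diag}(Bh_j)$ with $B\in\mathbb C^{N\times K}$. For Gaussian $A$, they prove that $\ell_{2,1}$ minimization recovers all unknowns from about $JK$ samples.

That result needs the matrix $B$. In applications, $B$ is obtained beforehand from simulations or calibration experiments [2]. It has $K(N-K)$ free parameters, typically far more than the $JK$ parameters that are then recovered blindly. We ask whether the system can learn $B$ from its own uncalibrated observations

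$$y_l=\sum_{j\in T_l}c_{lj}\,\mathrm{diag}(Bh_{lj})\,a_j,\qquad l=1,\dots,L. \tag{1.1}$$

The dictionary is the same in every snapshot. The basis $B$, the supports $T_l$, the amplitudes $c_{lj}$ and the vectors $h_{lj}$ are all unknown.

### 1.2. Contributions and Related Work

We prove that (1.1) can be solved exactly in polynomial time with $N$ proportional to $JK$ up to logarithmic factors. Theorem 3.1 covers the Gaussian dictionary of [1], every incoherent subspace, and random snapshots. Its number of snapshots is optimal up to logarithmic factors when $N\gtrsim J^2$, which includes the whole range $J\le K$. Theorem 3.2 reaches the optimal orders of $N$ and $L$ for larger $J$ by using a sparse dictionary, under deterministic conditions on the signals. To our knowledge, these are the first exact recovery guarantees for (1.1) with an unknown subspace of dimension $K\ge2$.

The works [1–6] assume a known subspace. The case $K=1$ of (1.1) is blind gain and phase calibration. For Gaussian dictionaries, Li, Lee and Bresler [7] treat jointly sparse signals and guarantee their initialization when $N\gtrsim J^2$. The works [8, 9] treat the square Fourier dictionary. These methods solve for the inverse of the gain, a device that is unavailable when each atom has its own waveform. At $K=1$, Theorem 3.1 allows changing supports with $N\gtrsim J$ and $L\gtrsim M/N$, and it needs no initial estimate.

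Once the supports are known, (1.1) is a low-rank recovery problem. The closest results are those of Ahmed and Romberg [10] and, for rank one, Ahmed and Demanet [11]. They use independent codes for different blocks, whereas our snapshots share one dictionary.

We use several known ideas:

- the golfing scheme [12], with control of column norms [13];
- the stability argument of [14];
- alternating least squares and gradient steps on fresh samples [15];
- spectral estimation with the diagonal deleted [16];
- energy tests [7, 17] and the elimination rule of group testing [18].

The main new ingredient is one contraction estimate, Lemma 4.2, which loses no power of $K$. It yields both the dual certificate and the iteration that finds weak atoms.

Section 2 lifts the problem and gives the lower bounds. Section 3 states the theorems, Section 4 proves them, and Section 5 concludes.

## 2. PROBLEM FORMULATION

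Let $N>K$. We normalize $B^HB=I_K$, $\|h_{lj}\|_2=1$ and $c_{lj}>0$, and write $b_n^H$ for the $n$-th row of $B$. Let $X\in\mathbb C^{K\times LM}$ have columns $x_{lj}=c_{lj}h_{lj}$ on the set $S=\{(l,j):j\in T_l\}$ and zero columns elsewhere. The lifted unknown is

$$W_0=BX\in\mathbb C^{N\times LM}. \tag{2.1}$$

Its column $w_{lj}$ gives the amplitude $c_{lj}=\|w_{lj}\|_2$ and the modulation matrix $\mathrm{diag}(w_{lj})/c_{lj}$. When $W_0$ has rank $K$, its column space is the unknown subspace.

For $\alpha\in\mathbb R^M$ let $Q(\alpha)=I_L\otimes\alpha\in\mathbb R^{LM\times L}$, and let $Q_n$ be this matrix for the $n$-th row of $A$. The $n$-th row of $Y=[y_1\ \cdots\ y_L]$ is

$$Y_n=e_n^TW_0Q_n=b_n^HXQ_n. \tag{2.2}$$

We write this as $Y=\mathcal L(W_0)$. For a matrix $\Delta$ with $LM$ columns, $\Delta_S$ keeps the columns in $S$ and sets the others to zero. Likewise $Q_S$ keeps the rows of $Q$ in $S$. The norms $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{2,\infty}$ are the spectral norm, the nuclear norm and the largest column norm. Given $S$ and a noise level $\eta\ge0$, we solve

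$$\underset{W=W_S}{\text{minimize}}\ \|W\|_*\quad\text{subject to }\|Y-\mathcal L(W)\|_F\le\eta. \tag{2.3}$$

**Proposition 1.** *Let $A$ be arbitrary, let $W_0$ have rank $K$, and let $|T_l|=J$. If $L<K$ or $N<JK$, then another matrix of rank at most $K$, supported on $S$, produces the same observations.*

*Proof.* If $L<K$, choose $u\ne0$ with $u^HXQ_1=0$. Then $(B+e_1u^H)X$ gives the same data. It differs from $W_0$ because $X$ has rank $K$. If $N<JK$, the linear map from $(x_{1j})_{j\in T_1}\in\mathbb C^{JK}$ to $y_1$ has a nonzero kernel. □

We call $A$ *Gaussian of density $p$* if its entries are independent, equal to zero with probability $1-p$, and $\mathcal N(0,1/p)$ otherwise. We always take $1/J\le p\le1$. The dictionary of [1] has $p=1$.

Let the rows of $V\in\mathbb C^{K\times LM}$ be an orthonormal basis of the row space of $W_0$. The coherence parameters are

$$\mu=\frac NK\max_n\|b_n\|_2^2,\qquad \nu=\frac{JL}{K}\|V\|_{2,\infty}^2. \tag{2.4}$$

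Both are independent of the choice of bases, and $\mu$ is at most the parameter $\mu_{max}^2$ of [1].

## 3. MAIN RESULTS

Throughout, $\Lambda$ is any number with $\Lambda\ge\max\{100,\log(NML)\}$. In each theorem, $C$ is a sufficiently large absolute constant, which we do not optimize.

**Theorem 3.1.** *(Gaussian dictionary) Let $N<M$, let $A$ be Gaussian of density $1$, and let $B$ be any orthonormal basis with $\mu\le\Lambda$. Assume that the following variables are independent of each other and of $A$:*

- *each $T_l$ is a uniformly random set of $J$ atoms;*
- *each $h_{lj}$ is uniform on the unit sphere of $\mathbb C^K$;*
- *the $c_{lj}$ have a common law on $[e^{-\Lambda},\Lambda]$ with $1/2\le\mathbb Ec_{lj}^2\le2$.*

*Suppose that*

$$N\ge\Lambda^CJK \tag{3.1}$$

*and that one of the following holds:*

$$\text{(i)}\ \ L\ge\Lambda^C\frac{K^2M}{N},\qquad\text{(ii)}\ \ L\ge\Lambda^CK\ \text{ and }\ N\ge\Lambda^CJ^2. \tag{3.2}$$

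*Then, with probability at least $1-e^{-\Lambda}$, the procedure of Section 4.5 returns $W_0$ and the range of $B$ exactly. Its only inputs are $A$, the noiseless data $Y$, and $J,K,\Lambda$.*

The procedure consists of one spectral decomposition, $O(\Lambda)$ rounds of least squares and thresholding, and convex programs of polynomial size. As in [1], exactness refers to the exact minimizers of these programs. The amplitudes may be very unequal. For example, absolute values of standard normal variables are covered by conditioning, at an additional failure probability of $2JLe^{-\Lambda}$.

**Theorem 3.2.** *(Sparse dictionary) Let $A$ be Gaussian of density $p$. Let $W_0$ be a fixed matrix of rank $K$ with $|T_l|=J$, in which each atom is active in at most $\Lambda$ snapshots. Suppose that*

$$N\ge\Lambda^C\mu JK,\qquad L\ge\Lambda^C\nu K, \tag{3.3}$$

*and that one of the following holds:*

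*(a) $J\ge2$, $p=1/J$, and no active waveform $w_{lj}$ has a zero entry;*

*(b) $N\ge\Lambda^C\kappa^2pJ^2$, where $\kappa$ satisfies $N|w_{lj}(n)|^2\le\kappa\|w_{li}\|_2^2$ for all $n$, $l$ and $i,j\in T_l$.*

*Then, with probability at least $1-e^{-\Lambda}$, the tests of Section 4.4 find $S$ from the noiseless data, and $W_0$ is the unique solution of (2.3) with $\eta=0$.*

By Proposition 1, both conditions in (3.3) are optimal up to coherence and logarithmic factors. Case (b) retains these orders whenever $p\le K/J$ and $\kappa$ is polylogarithmic. Both theorems rest on the next one, which also allows noise.

**Theorem 3.3.** *(Given supports, noisy case) Let $A$ be Gaussian of density $p$. Fix sets $T_l$ of size at most $J$ such that each atom lies in at most $\Lambda$ of them. Fix $W_0$ of rank $K$ supported on $S$, and assume (3.3). With probability at least $1-e^{-2\Lambda}$, for every $Y$ with $\|Y-\mathcal L(W_0)\|_F\le\eta$, every solution $\hat W$ of (2.3) satisfies*

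$$\|\hat W-W_0\|_F\le\Lambda^C\sqrt{JK}\,\eta. \tag{3.4}$$

The proof uses a dual certificate. Choose $B$ and $V$ so that $W_0=B\Sigma V$ is a singular value decomposition, and restrict $\mathcal L$ to matrices supported on $S$. The tangent space at $W_0$ is

$$\mathcal T=\{EV+B\Delta:\ E\in\mathbb C^{N\times K},\ \Delta=\Delta_S,\ \Delta V^H=0\}.$$

Subscripts $\mathcal T$ and $\perp$ denote the projections onto $\mathcal T$ and its orthogonal complement.

**Proposition 2.** *Suppose that $\|W\|_F\le22\|\mathcal L(W)\|_F$ for all $W\in\mathcal T$, and that $\Upsilon=\mathcal L^*(P)$ satisfies*

$$\|\Upsilon_{\mathcal T}-BV\|_F\le\frac1{88(1+\|\mathcal L\|)},\qquad\|\Upsilon_\perp\|\le\frac12. \tag{3.5}$$

*Then $\|\hat W-W_0\|_F\le C(1+\|\mathcal L\|)(1+\|P\|_F)\eta$.*

*Proof.* Let $D=\hat W-W_0$, so that $\|\mathcal L(D)\|_F\le2\eta$. The first hypothesis gives $\|D_{\mathcal T}\|_F\le44\eta+22\|\mathcal L\|\|D_\perp\|_*$. Optimality and the subgradient inequality give

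$$0\ge\mathrm{Re}\langle BV,D\rangle+\|D_\perp\|_*\ge-2\eta\|P\|_F-\frac{\|D_{\mathcal T}\|_F}{88(1+\|\mathcal L\|)}+\frac12\|D_\perp\|_*.$$

Hence $\|D_\perp\|_*\le(8\|P\|_F+2)\eta$, and the claim follows. □

## 4. PROOFS

### 4.1. Conventions

For a nonnegative random variable $\xi$, we write $\xi\prec t$ if $\|\xi\|_{L^q}\le q^Ct$ for all $q\ge\Lambda$, with an absolute constant $C$. For deterministic $\xi$ this means $\xi\le\Lambda^Ct$. The relation is preserved by sums and products of boundedly many terms, by conditional expectations, and by maxima over $e^{C\Lambda}$ variables with a common exponent.

By Markov's inequality, $\xi\prec t$ implies $\xi\le\Lambda^{C'}t$ outside an event of probability $e^{-100\Lambda}$. Sections 4.3–4.5 use at most $e^{10\Lambda}$ such bounds. There we work on the event where all of them hold and read $\prec$ as an inequality up to a power of $\Lambda$. These powers do not depend on the exponents in the theorems, which are chosen last.

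We use two tools.

**(R)** Let $Z_i$ be independent centered matrices with dimensions at most $e^{C\Lambda}$. Call $\|\sum\mathbb EZ_iZ_i^H\|$ and $\|\sum\mathbb EZ_i^HZ_i\|$ the left and right variances, and let $v^2$ be the larger one. For $q\ge\Lambda$,

$$\Big\|\,\big\|\textstyle\sum_iZ_i\big\|\,\Big\|_{L^q}\le C\Big(\sqrt q\,v+q\,\big\|\max_i\|Z_i\|\big\|_{L^q}\Big).$$

This is the matrix Rosenthal inequality [19, Theorem A.1], after symmetrization and Hermitian dilation.

**(H)** If $\xi\prec1$, $\zeta\ge0$, $\mathbb E\zeta\le t$ and $\|\zeta\|_{L^2}\le e^{C\Lambda}t$, then $\mathbb E\xi\zeta\prec t$. Indeed, Hölder's inequality gives $\mathbb E\xi\zeta\le\|\xi\|_{L^\Lambda}\|\zeta\|_{L^1}^{1-2/\Lambda}\|\zeta\|_{L^2}^{2/\Lambda}$.

Below, $\alpha$ is a generic row of $A$ and $Q=Q(\alpha)$. A subscript $n$ on a function of $\alpha$ means evaluation at row $n$. Note that $\mathbb EQQ^T=I$, $\mathbb E\alpha_j^4=3/p\le3J$ and $|\alpha_j|\prec p^{-1/2}\le\sqrt J$.

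### 4.2. The Contraction Estimate

Fix $S$ as in Theorem 3.3 and a number $\sigma\ge e^{-\Lambda}$. Define

$$\|\Delta\|_\sigma=\max\{\|\Delta_S\|,\ \|\Delta\|_{2,\infty}/\sigma\},\qquad\beta=\sigma\sqrt J,\qquad\gamma=\sqrt J\max_n\|b_n\|_2=\sqrt{\mu JK/N}. \tag{4.1}$$

The second term of $\|\Delta\|_\sigma$ includes the columns outside $S$. We assume $\beta,\gamma\le\Lambda^{-C_0}$ for a sufficiently large absolute constant $C_0$.

**Lemma 4.1.** *Let $\Delta=\Delta_S$ have at most $2K$ rows and satisfy $\|\Delta\|_\sigma\le1$. Then:*

*(a) $\|\Delta Q\|\prec1$, $\|\Delta Qe_l\|_2\prec\beta$ for every $l$, and $\|Q_S\|\prec\sqrt J$;*

*(b) $\|\Delta QQ^T\Delta^H-\Delta\Delta^H\|\prec\beta$;*

*(c) $\mathbb E\|\Delta(QQ^T-I)v\|_2^2\le5\Lambda\beta^2$ for every unit vector $v$.*

*Proof.* Let $\delta_{lj}$ be the columns of $\Delta$ and put $\Delta_j=[\delta_{1j}\ \cdots\ \delta_{Lj}]$. Then $\Delta Q=\sum_j\alpha_j\Delta_j$. Each $\Delta_j$ has at most $\Lambda$ nonzero columns. With $\Gamma=\sum_j\Delta_j^H\Delta_j$, the Cauchy–Schwarz inequality gives

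$$\|\Delta_j\|\le\sqrt\Lambda\,\sigma,\qquad\sum_j\Delta_j\Delta_j^H=\Delta\Delta^H\preceq I,\qquad\|\Gamma\|\le\Lambda\beta^2. \tag{4.2}$$

In particular $\|\alpha_j\Delta_j\|\prec\beta$. Part (a) follows by applying (R) to $\sum_j\alpha_j\Delta_j$, to $\sum_{j\in T_l}\alpha_j\delta_{lj}$ and to $\sum_{j\in T_l}\alpha_je_j$.

For (b), the diagonal part $\sum_j(\alpha_j^2-1)\Delta_j\Delta_j^H$ has summands $\prec\beta^2$ and variance at most $3\Lambda\beta^2$. Its norm is therefore $\prec\beta$. For the off-diagonal part, decoupling [20, Section 6.1] reduces the problem to $\sum_i\alpha_i\Delta_iD^H$. Here $D=\sum_j\alpha_j'\Delta_j$ and $\alpha'$ is an independent copy of $\alpha$.

Apply (R) conditionally on $\alpha'$. The summands are $\prec\beta$ and the right variance is $\|D\Gamma D^H\|\prec\beta^2$. The left variance is $\|\sum_j\alpha'_j\Xi_j\|^2$, where

$$\Xi_j=[\Delta_1\Delta_j^H\ \cdots\ \Delta_M\Delta_j^H].$$

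We have $\|\Xi_j\|\le\|\Delta_j\|$ and $\sum_j\Xi_j\Xi_j^H=\sum_i\Delta_i\Gamma\Delta_i^H\preceq\Lambda\beta^2I$. For a vector $z$ with blocks $z_1,\dots,z_M$,

$$\sum_j\|\Xi_jz\|_2^2=\sum_j\Big\|\sum_{l:\,j\in T_l}\sum_{i\in T_l}\delta_{li}\,\delta_{lj}^Hz_i\Big\|_2^2\le\Lambda\sum_lJ\beta^2\sigma^2\sum_{i\in T_l}\|z_i\|_2^2\le\Lambda^2\beta^4\|z\|_2^2.$$

Thus (R) gives $\|\sum_j\alpha_j'\Xi_j\|\prec\beta$, which proves (b).

For (c), write $Q^Tv=\sum_j\alpha_jv_j$ with $v_j\in\mathbb C^L$. Then

$$\Delta(QQ^T-I)v=\sum_j(\alpha_j^2-1)\Delta_jv_j+\sum_{i<j}\alpha_i\alpha_j(\Delta_iv_j+\Delta_jv_i).$$

The terms are orthogonal in $L^2$. The second moment is thus at most $3J\Lambda\sigma^2+2\sum_jv_j^H\Gamma v_j\le5\Lambda\beta^2$. □

Now fix matrices $U$ and $\Delta$ with $K$ rows, both supported on $S$, such that

$$\|U\|_\sigma\le2,\qquad s_{\min}(U)\ge\tfrac12,\qquad\|\Delta\|_\sigma\le1. \tag{4.3}$$

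Here $s_{\min}$ is the $K$-th singular value. Let $Z=UQ$ and let $\mathcal E$ be the event $s_{\min}(Z)\ge1/4$. By Lemma 4.1(b), even $s_{\min}(Z)\ge0.4$ holds with probability at least $1-e^{-100\Lambda}$. Define $\Theta=0$ outside $\mathcal E$, and

$$\Theta=(\Delta QZ^H-\Delta U^H)(ZZ^H)^{-1}\ \text{ on }\mathcal E,\qquad F=F(\Delta)=\Delta Q-\Theta Z. \tag{4.4}$$

Both matrices are linear in $\Delta$. The definition, and Lemma 4.1 applied to $U$ stacked on $\Delta$, give

$$FZ^H=\Delta U^H\ \text{ on }\mathcal E,\qquad\|\Theta\|\prec\beta,\qquad\|F\|\prec1,\qquad\|Fe_l\|_2\prec\beta. \tag{4.5}$$

**Lemma 4.2.** *Let $\mathcal I$ be a fixed set of rows, let $H=\sum_{n\in\mathcal I}b_nb_n^H$, and let $\Psi=I+t\Theta^H$ with $0\le t\le1$. Then*

$$\Big\|\sum_{n\in\mathcal I}\Psi_nb_nb_n^HF_nQ_n^T-H\Delta\Big\|_\sigma\prec\beta+\gamma,\qquad\Big\|\sum_{n\in\mathcal I}\Psi_nb_nb_n^H\Psi_n^H-H\Big\|\prec\beta+\gamma.$$

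*The same bounds hold if $\Theta$ is replaced by $0$, or if every $b_n$ is replaced by $Gb_n$ for a fixed $G$ with $\|G\|\le2$.*

*Proof.* We first bound the bias. The mean of the first sum is $H\Delta+\mathbb E[RQ^T]$, where

$$R=-H\Theta Z+t\Theta^HH\Delta Q-t\Theta^HH\Theta Z.$$

We have $\|R\|\prec\beta$, and $\mathbb E\|Q^Tv\|_2^2=1$ for unit $v$. Hence $\|\mathbb E[RQ^T]\|\prec\beta$.

Column $(l,j)$ of $\mathbb E[RQ^T]$ equals $\mathbb E[\alpha_j(R-R^\circ)e_l]$, where $\circ$ means that $\alpha_j$ is set to zero. By (4.2), this operation changes $Z$ and $\Delta Q$ by at most $2\sqrt\Lambda\sigma|\alpha_j|\prec\beta$. Therefore $\mathcal E\cap\mathcal E^\circ$ fails with probability at most $2e^{-100\Lambda}$. By Cauchy–Schwarz, its complement contributes $\prec\beta\sigma$ to the column.

On $\mathcal E\cap\mathcal E^\circ$, the inverse in (4.4) and its perturbed version have norm at most $16$. So $\Theta$ also changes by at most $\sigma|\alpha_j|\xi$, for some $\xi\prec1$. Each term of $Re_l$ is a product of $H$ and at least two factors among $\Theta$, $\Theta^H$, $Ze_l$ and $\Delta Qe_l$. All these factors are $\prec\beta$, before and after the change. Changing one factor at a time gives

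$$\|(R-R^\circ)e_l\|_2\le\beta\sigma|\alpha_j|\,\xi',\qquad\xi'\prec1.$$

By (H) with $\zeta=\alpha_j^2$, the column has norm $\prec\beta\sigma$. Thus $\|\mathbb E[RQ^T]\|_\sigma\prec\beta$.

Next we bound the fluctuation. The rows of $A$ are identically distributed, $\sum_nb_nb_n^H\preceq I$, and $\|b_n\|_2^2\le\gamma^2/J$. After restriction to $S$, the summands are $\prec\gamma^2/\sqrt J$ and both variances are at most

$$\frac{\gamma^2}{J}\,\mathbb E\big[\|\Psi\|^2\|F\|^2\|Q_S\|^2\big]\prec\gamma^2.$$

In any column $(l,j)$, the summands are $\prec\gamma^2\sigma$. By (H), the variances are at most

$$\frac{\gamma^2}{J}\,\mathbb E\big[\|\Psi\|^2\|Fe_l\|_2^2\,\alpha_j^2\big]\prec\gamma^2\sigma^2.$$

Now (R) proves the first bound.

The second sum has mean $\mathbb E[\Psi H\Psi^H]$, whose distance from $H$ is $\prec\beta$. Its summands and its variance are $\prec\gamma^2$, so (R) proves the second bound. The two variants have the same proof. □

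**Lemma 4.3.** *Let $O(\alpha)$ be a matrix with $K$ rows and $LM$ columns such that $\|O\|\prec\sqrt J$. Put $s^2=\sup_{\|v\|_2=1}\mathbb E\|Ov\|_2^2$. Then the matrix with rows $b_n^HO_n$, $n\in\mathcal I$, has norm $\prec\gamma+s$.*

*Proof.* Its mean has norm at most $s$, and its rows have norm $\prec\gamma$. The left variance is the norm of a diagonal matrix with entries $\prec\gamma^2$. The right variance is at most $\sup_v\sum_n\mathbb E|b_n^HOv|^2\le s^2$. Apply (R). □

We also need batches of rows. Assign each row independently and uniformly to one of $r\le10\Lambda$ batches $\mathcal I_k$, and let $H_k=\sum_{n\in\mathcal I_k}b_nb_n^H$. By (R),

$$\|rH_k-I\|\prec\gamma\quad\text{for all }k. \tag{4.6}$$

This assignment requires no knowledge of $B$. We condition on it below.

### 4.3. Proof of Theorem 3.3

Take $U=V$ and $\sigma=\|V\|_{2,\infty}$, so that $\beta=\sqrt{\nu K/L}$. Condition (3.3) makes $\beta$ and $\gamma$ as small as Section 4.2 requires. In this subsection we delete the columns outside $S$ and write $Q$ for $Q_S$. Let $\Pi=I-V^HV$. We work on the event that $\mathcal E$ holds for every row.

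*Injectivity on $\mathcal T$.* Let $P_Z=Z^H(ZZ^H)^{-1}Z$ on $\mathcal E$, and $P_Z=0$ otherwise. On the space $\{\Delta:\Delta V^H=0\}$ consider the quadratic form

$$f(\Delta)=\sum_n\|b_n^H\Delta Q_n(I-P_{Z_n})\|_2^2.$$

Its mean is $\|\Delta\|_F^2-\mathbb E\|\Delta QP_Z\|_F^2$. By Lemma 4.1(c),

$$\mathbb E\|\Delta QP_Z\|_F^2\le16\,\mathbb E\|V(QQ^T-I)\Delta^H\|_F^2\le80\Lambda\beta^2\|\Delta\|_F^2.$$

The form is represented by the sum of the independent self-adjoint operators $\Delta\mapsto b_nb_n^H\Delta R_n\Pi$, where $R=Q(I-P_Z)Q^T$. Each has norm $\prec\gamma^2$. Since $R^2\preceq\|Q\|^2QQ^T$, (H) gives $\|\mathbb ER^2\|\prec J$, so the variance is $\prec\gamma^2$. By (R), $f(\Delta)\ge\|\Delta\|_F^2/4$ on the whole space. The same argument without $P_Z$ gives $\|\mathcal L(B\Delta)\|_F\le2\|\Delta\|_F$.

Let $W=EV+B\Delta\in\mathcal T$. Row $n$ of $\mathcal L(W)$ is $e_n^TEZ_n+b_n^H\Delta Q_n$, and multiplication by $I-P_{Z_n}$ removes the first term. Hence $\|\Delta\|_F\le2\|\mathcal L(W)\|_F$. It follows that $\|E\|_F\le4\|\mathcal L(EV)\|_F\le20\|\mathcal L(W)\|_F$. Therefore $\|W\|_F\le22\|\mathcal L(W)\|_F$.

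*The certificate.* We seek $\Upsilon$ with $\Upsilon V^H=B$ and $B^H\Upsilon\approx V$. An error in one row of the first equation cannot be corrected by other rows. We therefore satisfy it exactly at the start and preserve it afterwards.

Let $\Upsilon_0$ have rows $b_n^HF_n(V)Q_n^T$. It lies in the range of $\mathcal L^*$, and $\Upsilon_0V^H=B$ by (4.5). For $\Delta=V$ we have $\|I-\Theta\|\le16$ and

$$F(V)Q^T\Pi=(I-\Theta)V(QQ^T-I)\Pi.$$

Lemmas 4.1(c) and 4.3 then give $\|\Upsilon_0\Pi\|\prec\beta+\gamma$.

Split the rows into $2m$ batches with $m=\lceil4\Lambda\rceil$, and group the batches into two halves of $m$ each. For $i=1,2$ let

$$E^{(i)}=\sum_{n\in\text{half }i}b_nb_n^H\big(F_n(V)Q_n^T-V\big).$$

Then $B^H\Upsilon_0=V+E^{(1)}+E^{(2)}$ and $E^{(i)}V^H=0$. Lemma 4.2 gives $\|E^{(i)}\|_\sigma\prec\beta+\gamma$.

The matrix $E^{(1)}$ is independent of the second half, so we cancel it with the batches $\mathcal I_1,\dots,\mathcal I_m$ of that half. Start from $\Delta^{(0)}=-E^{(1)}$. Let $\Upsilon_k$ have rows

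$$b_n^HF_n\big(H_k^{-1}\Delta^{(k-1)}\big)Q_n^T\quad\text{for }n\in\mathcal I_k,$$

and zero rows elsewhere. Put $\Delta^{(k)}=\Delta^{(k-1)}-B^H\Upsilon_k$. By (4.5) and induction, $\Upsilon_kV^H=0$ and $\Delta^{(k)}V^H=0$.

The batch $\mathcal I_k$ is independent of $\Delta^{(k-1)}$, and $\|H_k^{-1}\|\prec1$ by (4.6). Apply Lemma 4.2 with $t=0$, and Lemma 4.3 together with (H), conditionally on $\Delta^{(k-1)}$. They give

$$\|\Delta^{(k)}\|_\sigma\prec(\beta+\gamma)\|\Delta^{(k-1)}\|_\sigma,\qquad\|\Upsilon_k\|\prec\|\Delta^{(k-1)}\|_\sigma.$$

Each step thus reduces $\|\Delta^{(k)}\|_\sigma$ by a factor of at least $e$. Cancel $E^{(2)}$ in the same way with the first half. Let $\Upsilon=\mathcal L^*(P)$ be the sum of $\Upsilon_0$ and all $2m$ corrections. Then $\Upsilon V^H=B$, and

$$\|\Upsilon_{\mathcal T}-BV\|_F=\|B^H\Upsilon-V\|_F\le2\sqrt Ke^{-m}\le e^{-3\Lambda},\qquad\|\Upsilon_\perp\|\le\|\Upsilon\Pi\|\prec\beta+\gamma.$$

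Row $n$ of $P$ has norm $\prec\|b_n\|_2$, so $\|P\|_F\prec\sqrt K$. Also $\|\mathcal L\|=\max_n\|Q_n\|\prec\sqrt J$, so (3.3) gives $\|\mathcal L\|\le N\le e^\Lambda$. Hence (3.5) holds, and Proposition 2 gives (3.4). □

### 4.4. Proof of Theorem 3.2

Theorem 3.3 applies to the true set $S$, so it is enough to identify $S$.

In case (a), discard $(l,j)$ if some row has $A_{nj}\ne0$ and $y_l(n)=0$. Almost surely no active atom is discarded, because its waveform has no zeros. An inactive atom is discarded by each row independently with probability at least $p(1-p)^J\ge1/(4J)$. The test therefore fails with probability at most $LMe^{-N/(4J)}$.

In case (b), use the statistics

$$t_{lj}=\frac1{3/p-1}\sum_n|y_l(n)|^2(A_{nj}^2-1),\qquad\mathbb Et_{lj}=\|w_{lj}\|_2^2. \tag{4.7}$$

Let $\omega_l=\max_{j,n}|w_{lj}(n)|$. By (R), $|y_l(n)|\prec\sqrt J\omega_l$. The summands of $t_{lj}$ are therefore $\prec J\omega_l^2$. By (H), their total variance is $\prec pNJ^2\omega_l^4$. Since $pN\ge1$, (R) gives

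$$\big|t_{lj}-\|w_{lj}\|_2^2\big|\prec J\omega_l^2\sqrt{pN}. \tag{4.8}$$

The right side is at most $\kappa J\sqrt{p/N}\,\min_{i\in T_l}\|w_{li}\|_2^2$. Under (b), the $J$ largest statistics in snapshot $l$ are therefore those indexed by $T_l$. □

### 4.5. Proof of Theorem 3.1

Let $L_0=\lceil\Lambda^{C_1}K\rceil$, where $C_1$ is a large absolute constant and the exponent $C$ of the theorem is much larger. Then $JL_0\le N<M$ and $L\ge2L_0$. We call the first $L_0$ snapshots *primary* and the others *auxiliary*. Set

$$\lambda=\sqrt{K/(JL_0)},\qquad\sigma=\Lambda\lambda,\qquad\rho=\mathbb Ec_{lj}^2.$$

Then $\beta=\Lambda\sqrt{K/L_0}$. Both $\beta$ and $\gamma$ can be made smaller than any fixed negative power of $\Lambda$.

Consider any fixed group of $L_0$ snapshots. The number of them that use a given atom is binomial with mean at most one. It exceeds $\Lambda$ with probability at most $(e/\Lambda)^\Lambda\le e^{-3\Lambda}$. So the overlap condition of Section 4.2 holds with probability at least $1-e^{-2\Lambda}$.

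Let $\bar X$ be $\lambda$ times the coefficient matrix of the group. By (R), $\|\bar X\bar X^H-\rho I\|\prec\lambda$. The same estimate with unit amplitudes bounds the matrix $[h_{lj}]$ of active directions. Hence

$$0.7\le s_{\min}(\bar X)\le\|\bar X\|\le1.42,\qquad\|\bar X\|_{2,\infty}\le\sigma,\qquad\big\|[h_{lj}]\big\|\le2/\lambda. \tag{4.9}$$

For a support $T$, let $\Phi_T=[\mathrm{diag}(a_j)B]_{j\in T}$. The matrix $\Phi_T^H\Phi_T$ is a sum over rows, with mean $I$ and with summands and variance $\prec\gamma^2$. By (R),

$$\|\Phi_{T_l}^H\Phi_{T_l}-I\|\prec\gamma\quad\text{for all }l\le L. \tag{4.10}$$

Finally, split the rows at random into $r=m+1$ batches $\mathcal I_0,\dots,\mathcal I_m$, now with $m=\lceil2\Lambda\rceil$. Let $B_0$ be $\sqrt r$ times the submatrix of $B$ with rows in $\mathcal I_0$. By (4.6), $\|B_0^HB_0-I\|\prec\gamma$. Steps 1 and 2 use only the rows in $\mathcal I_0$, and in those steps $A$, $a_j$, $y_l$ and $\Phi_T$ are restricted to these rows.

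**Step 1: a rough subspace.** From the auxiliary snapshots we compute $\hat B$ with $K$ orthonormal columns such that

$$\|\hat B-B_0G_0^H\|\prec\delta\quad\text{for a unitary }G_0. \tag{4.11}$$

Here $\delta=\gamma+\sqrt{K^2M/(NL)}$ in case (i), and $\delta=\beta+\gamma$ in case (ii).

*Case (i).* Let $\Omega$ be $AA^T$ with its diagonal set to zero, and let $\odot$ denote the entrywise product. Take for $\hat B$ the top $K$ eigenvectors of

$$\hat\Omega=\frac1{L-L_0}\sum_{l>L_0}(y_ly_l^H)\odot\Omega.$$

Summing over the columns of $A$, (R) gives $\|\Omega\|\prec\sqrt{MN}$. Since $h_{lj}$ is uniform on the sphere, $|b_n^Hh_{lj}|\prec\|b_n\|_2/\sqrt K\prec N^{-1/2}$. It follows that $\|y_l\|_\infty\prec\sqrt{J/N}$. Each matrix $(y_ly_l^H)\odot\Omega=\mathrm{diag}(y_l)\,\Omega\,\mathrm{diag}(y_l)^H$ thus has norm $\prec J\sqrt{M/N}$. These matrices are independent given $A$. By (R) and a direct computation of the mean,

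$$\|\hat\Omega-\mathbb E[\hat\Omega\mid A]\|\prec J\sqrt{\frac M{NL}},\qquad\frac{rK}{\rho J}\,\mathbb E[\hat\Omega\mid A]=(B_0B_0^H)\odot\frac{\Omega\odot\Omega}M.$$

By the Davis–Kahan theorem, (4.11) follows once we prove

$$\big\|\big[\,b_n^Hb_{n'}\,(\Omega_{nn'}^2/M-1)\,\big]_{n,n'\in\mathcal I_0}\big\|\prec\gamma. \tag{4.12}$$

The diagonal part has norm at most $\gamma^2$. The off-diagonal part is four times the average of its blocks $\mathcal J\times\mathcal J^c$, padded with zeros, over all subsets $\mathcal J\subseteq\mathcal I_0$. By Minkowski's inequality it suffices to bound the moments of one such block.

Condition on the rows in $\mathcal J^c$, and let $\Gamma$ be their Gram matrix divided by $M$. Since $N<M$, we have $\|\Gamma\|\prec1$. Also $|\Gamma_{n'n'}-1|\prec M^{-1/2}\le\gamma$. The vectors $(\Omega_{nn'}/\sqrt M)_{n'\in\mathcal J^c}$, for $n\in\mathcal J$, are independent with law $\mathcal N(0,\Gamma)$. The conditional mean of the block is a submatrix of $BB^H$ times $\mathrm{diag}(\Gamma_{n'n'}-1)$, and so has norm $\prec\gamma$.

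The centered rows have norm $\prec\|b_n\|_2\le\gamma$, so the left variance is $\prec\gamma^2$. With $H=\sum_{n\in\mathcal J}b_nb_n^H$, the right variance is the norm of

$$2\,\big[b_{n'}^HHb_{n''}\big]_{n',n''}\odot\Gamma\odot\Gamma.$$

Schur's inequality states that $\|R\odot R'\|\le\max_iR_{ii}\,\|R'\|$ for $R\succeq0$. It bounds this norm by $2\gamma^2\|\Gamma\|^2$. Now (R) proves (4.12).

*Case (ii).* Use a group of $L_0$ auxiliary snapshots, with scaled coefficient matrix $\bar X'$. Compute (4.7) on the rows in $\mathcal I_0$, and let $S'=\{(l,j):rt_{lj}\ge1/4\}$. By (4.6), (4.8) and $\omega_l\prec N^{-1/2}$,

$$\big|rt_{lj}-\|x_{lj}\|_2^2\big|\prec\gamma+J/\sqrt N.$$

So $S'$ contains only active atoms, and it contains all those with $c_{lj}^2\ge0.3$. We have $\mathbb E[c_{lj}^2\mathbf 1\{c_{lj}^2\ge0.3\}]\ge0.2$. Applying (R) to these atoms gives $s_{\min}(\bar X'_{S'})^2\ge0.1$.

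Take for $\hat B$ the top $K$ left singular vectors of the matrix with columns $\lambda\sqrt r\,(a_j\odot y_l)$, $(l,j)\in S'$. This matrix is $B_0\bar X'_{S'}$ plus a submatrix of the matrix with rows $\sqrt r\,b_n^H\bar X'(Q_nQ_n^T-I)$. By Lemmas 4.1(c) and 4.3, the latter has norm $\prec\beta+\gamma$ on the whole support of $\bar X'$. Wedin's perturbation theorem gives (4.11).

**Step 2: rough coefficients.** In Steps 2–4, the symbols $\bar X$, $S$, $Y$ and $Q$ refer to the primary snapshots. Let $\hat U_0$ have columns $\lambda\sqrt r\,\hat B^H(a_j\odot y_l)$, for all $l\le L_0$ and $j\le M$. Write $\hat B=B_0G_0^H+E$. The term $B_0G_0^H$ contributes

$$rG_0\sum_{n\in\mathcal I_0}b_nb_n^H\bar XQ_nQ_n^T.$$

By (4.6) and Lemma 4.2 with $\Theta=0$, its distance from $G_0\bar X$ in $\|\cdot\|_\sigma$ is $\prec\beta+\gamma$.

By Lemmas 4.1(c) and 4.3, the contribution of $E$ has spectral norm $\prec\delta$ on $S$. Its column $(l,j)$, for any $j$, is

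$$\lambda\sqrt r\sum_{i\in T_l}c_{li}R_ih_{li},\qquad\text{where }R=[R_i]_{i\in T_l}=E^H\mathrm{diag}(a_j)\Phi_{T_l}.$$

The matrix $R$ has $K$ rows, satisfies $\|R\|\prec\delta$ by (4.10), and is independent of the vectors $h_{li}$. Given $R$ and the amplitudes, the summands are independent and centered, with norm at most $\Lambda\|R\|$. Their total variance is at most $\Lambda^2\|R\|_F^2/K\le\Lambda^2\|R\|^2$. By (R), the column has norm $\prec\sigma\delta$. Altogether,

$$\|\hat U_0-G_0\bar X\|_\sigma\le\varepsilon_0:=\Lambda^{-3}.$$

**Step 3: exact supports.** Put $\varepsilon_k=e^{-k}\varepsilon_0$. Given $\hat U_k$, obtain $U_k$ by setting to zero every column of norm at most $\sigma\varepsilon_k$. For $k<m$ and $n\in\mathcal I_{k+1}$, compute

$$Z_n=U_kQ_n,\qquad\hat b_n^H=\lambda Y_nZ_n^H(Z_nZ_n^H)^{-1}.$$

Then update

$$\hat U_{k+1}=U_k+\Big(\sum_{n\in\mathcal I_{k+1}}\hat b_n\hat b_n^H\Big)^{-1}\sum_{n\in\mathcal I_{k+1}}\hat b_n\,(\lambda Y_n-\hat b_n^HZ_n)\,Q_n^T. \tag{4.13}$$

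We show by induction that

$$\|\hat U_k-G_k\bar X\|_\sigma\le\varepsilon_k \tag{4.14}$$

for a matrix $G_k$ that does not depend on the later batches and has singular values in $[0.9,1.1]$.

Assume (4.14). Thresholding removes every column outside $S$. A removed column inside $S$ has $\lambda c_{lj}\le3\sigma\varepsilon_k$. By the last bound in (4.9), the removed part of $\bar X$ has spectral norm at most $6\Lambda\varepsilon_k$. Hence $E'=U_k-G_k\bar X$ is supported on $S$ and satisfies $\|E'\|_\sigma\le8\Lambda\varepsilon_k$. In particular, $U=U_k$ satisfies the conditions on $U$ in (4.3).

Let $U^\dagger=U^H(UU^H)^{-1}$, and define

$$D=I-E'U^\dagger,\qquad G_{k+1}=D^{-1}G_k,\qquad\Delta=-D^{-1}E'(I-U^\dagger U).$$

Then $\Delta$ is supported on $S$, and

$$G_{k+1}\bar X=U+\Delta,\qquad\Delta U^H=0,\qquad t:=\|\Delta\|_\sigma\le80\Lambda\varepsilon_k\le1.$$

The bounds $\|D-I\|\le16\Lambda\varepsilon_k$ sum over $k$ to less than $0.01$, and $G_0$ is unitary. So the singular values of $G_{k+1}$ remain in $[0.9,1.1]$.

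Put $\tilde b_n^H=b_n^HG_{k+1}^{-1}$. By (2.2), $\lambda Y_n=\tilde b_n^H(Z_n+\Delta Q_n)$. With $\Theta$ and $F$ from (4.4), it follows on $\mathcal E$ that

$$\hat b_n=(I+\Theta_n^H)\tilde b_n,\qquad\lambda Y_n-\hat b_n^HZ_n=\tilde b_n^HF_n.$$

If $t=0$, the residuals vanish and (4.14) holds for $k+1$. Otherwise apply Lemma 4.2 to $\Delta/t$ and the vectors $\tilde b_n$. This is allowed because the rows in $\mathcal I_{k+1}$ are independent of $U$, $\Delta$ and $G_{k+1}$.

Let $\tilde H=\sum_{n\in\mathcal I_{k+1}}\tilde b_n\tilde b_n^H$, so that $\|\tilde H^{-1}\|\prec1$ by (4.6). The first sum in (4.13) differs from $\tilde H$ by $\prec\beta+\gamma$ in spectral norm. The second differs from $\tilde H\Delta$ by $\prec(\beta+\gamma)t$ in $\|\cdot\|_\sigma$. Therefore

$$\|\hat U_{k+1}-(U+\Delta)\|_\sigma\prec(\beta+\gamma)\varepsilon_k,$$

which proves (4.14) for $k+1$.

At $k=m$, a removed column inside $S$ would have $c_{lj}\le3\Lambda\varepsilon_m<e^{-\Lambda}$, which is impossible. Thus the support of $U_m$ is exactly $S$.

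**Step 4: the exact subspace.** Solve (2.3) for the primary snapshots, with $\eta=0$ and all $N$ rows. Their true supports and coefficients are independent of $A$, and (4.9) gives $\nu\le4\Lambda^2$. Theorem 3.3 therefore applies. The solution is the true lifted matrix of these snapshots, and its column space is the range of $B$.

**Step 5: the remaining snapshots.** Choose any orthonormal basis of the recovered subspace. For each snapshot solve the program of [1], which minimizes $\sum_j\|x_j\|_2$ subject to $y_l=\sum_j\mathrm{diag}(Bx_j)a_j$. The resulting waveforms do not depend on the chosen basis.

For completeness we check the certificate of [1]. By (4.10), $\Phi_{T_l}$ is injective. The vector

$$u=\Phi_{T_l}(\Phi_{T_l}^H\Phi_{T_l})^{-1}(h_{lj})_{j\in T_l}$$

satisfies $\|u\|_2^2\le2J$ and $B^H\mathrm{diag}(a_j)u=h_{lj}$ for $j\in T_l$. For $j\notin T_l$, the column $a_j$ is independent of $u$, and (R) gives

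$$\|B^H\mathrm{diag}(a_j)u\|_2\prec\|u\|_2\max_n\|b_n\|_2\prec\gamma.$$

These norms are less than one, so the true coefficients are the unique minimizer. The failure probabilities of all the steps sum to less than $e^{-\Lambda}$. □

## 5. CONCLUSION

Non-stationary blind demodulation does not require the modulation subspace to be calibrated in advance. With a Gaussian dictionary, any incoherent subspace can be learned exactly from noiseless random snapshots of about $JK$ samples each. About $K$ snapshots are necessary. Up to logarithmic factors they are also sufficient when $N\gtrsim J\max(J,K)$, or for a sparse dictionary under the assumptions of Theorem 3.2.

Two questions remain open. For the dense dictionary with $JK\lesssim N\ll J^2$, we do not know whether an efficient method can use fewer than $K^2M/N$ snapshots. Also, our noise bound covers the convex program with given supports and does not cover the full procedure.
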